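# Effective Sample Size Enlargement in Every Finite-Dimensional Statistical Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the entropy, the KL divergence and other functionals of distributions on $S$ symbols, the optimal estimator with $n$ samples performs like the plug-in estimator with $n\ln S$ samples. Han, Jiao and Weissman asked for a general explanation of this *effective sample size enlargement* in the parametric case. We show that it occurs in every statistical model of finite metric dimension in Hellinger distance. No smoothness, exponential family structure or bound on likelihood ratios is needed.

The main result is a reverse data processing inequality. If two mixtures over the model are at total variation distance $\delta$ for samples of size $n$, then they are at distance at most $C\delta^{(1-\eta)n/N}$ for samples of any size $N\ge n$. The constant depends only on $\eta$ and the dimension. Consequently, $S$ samples of size $n$ estimate the average mean of any bounded statistic of a sample of size $N$ with squared error $O(S^{-(1-\eta)n/N})$. The exponent $n/N$ is optimal in every model with a regular point.

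The proof constructs an estimator with signed weights which, in expectation, has the accuracy of $n\ln S$ observations. It replaces polynomial approximation of the functional. It also gives the rate $(n\ln S)^{-1/2}$ for Lipschitz functionals and for populations of parameters in arbitrary models.

**Index Terms**

Functional estimation, effective sample size enlargement, metric dimension, mixtures, reverse data processing inequality, minimax lower bound

## I. INTRODUCTION

Given independent samples $X_1,\dots,X_S$ of size $n$ from unknown members $P_1,\dots,P_S$ of a model $\mathcal P$, we wish to estimate
$$F=\frac1S\sum_{i=1}^S f(P_i),\tag{1}$$
where $f:\mathcal P\to\mathbb R$ is known. The minimax risk is
$$R(f;n,S)\triangleq\inf_{\hat F}\sup_{P_1,\dots,P_S\in\mathcal P}\mathbb E(\hat F-F)^2 .$$

We use Poisson sampling. A model is a set of finite measures on a standard Borel space $\mathcal X$. A *sample of size $n$ from $P$* is a Poisson process with intensity $nP$, with law $\mathsf{Poi}(nP)$ and expectation $\mathbb E_{nP}$. Fixed sample sizes are treated in Section VI-C. Divergence estimation is the case where $\mathcal X$ has two points and $P_i$ records the two probabilities of symbol $i$.

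*Notations:* $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, where lower case letters denote densities, and $B(Q,r)=\{P\in\mathcal P:H(P,Q)\le r\}$ for $Q\in\mathcal P$. The total variation norm $\|\cdot\|$ gives probability measures norm one. For a finitely supported signed or complex measure $\sigma$ on $\mathcal P$,
$$\|\sigma\|_n\triangleq\Big\|\int\mathsf{Poi}(nP)\,\sigma(dP)\Big\| .$$
Statistics may be randomized. The constants $C,c>0$, and those implicit in $\lesssim$, depend only on the parameters $D,\eta,a$ below unless stated otherwise. Throughout, $S\ge2$.

### A. Background and main results

The logarithmic gain over the plug-in approach is known for entropy and related functionals [2]–[4], for divergences [1], [5], and for the $\ell_1$ norm of a Gaussian mean [6], [7]. It extends to broad classes of additive functionals of discrete distributions [8], [9], and to populations of Poisson or Binomial parameters [10]–[12].

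A related line of work, starting with Good and Toulmin [13], [14], predicts what a larger sample would show. Building on Moitra and Saks [15], Polyanskiy, Suresh and Wu [16] and Polyanskiy and Wu [17] used complex analysis to find sharp exponents for lossy population recovery and the species problem. These are the closest predecessors of our results.

These rates rest on identities special to the Poisson, Binomial or Gaussian family. For general models, [17] expresses the minimax risk through a modulus of continuity, which must then be evaluated model by model, and [18] gives inverse bounds for mixtures with a bounded number of components. Han, Jiao and Weissman [1, Sec. VI] posed the problem of explaining the enlargement in general parametric models. We solve it under a dimension condition of the kind used by Le Cam and Birgé [19], [20].

**Definition 1.** A model $\mathcal P$ has *dimension at most* $D\in\mathbb N$ if it has finite Hellinger diameter and every ball $B(Q,r)$ is covered by $2^D$ balls of radius $r/2$. It has a *regular point* if it contains a curve $(P_u)_{|u|<u_0}$ such that $u\mapsto\sqrt{p_u}$ is differentiable in $L^2$ at $0$ with nonzero derivative.

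The dimension is finite whenever $H(P_\vartheta,P_{\vartheta'})\asymp|\vartheta-\vartheta'|^\alpha$ on a bounded subset of $\mathbb R^d$. This includes regular models, as well as models with discontinuous densities or moving supports. It is also finite for every bounded family of measures on a fixed finite set, boundary included.

Data processing gives $\|\sigma\|_n\le\|\sigma\|_N$ for $n\le N$. Our main result is a converse.

**Theorem 1.** For every $D$ and $\eta\in(0,1)$ there is a constant $C$ such that, for every model of dimension at most $D$, all $0<n\le N$ and every signed measure $\sigma$,
$$\|\sigma\|_N\le C\,\|\sigma\|^{1-\theta}\,\|\sigma\|_n^{\theta},\qquad \theta=(1-\eta)\frac nN.\tag{2}$$
If the model has a regular point and $N/n>1$ is fixed, then no inequality of this form with $\theta>n/N$ holds for all $n$.

Since $\mathcal P$ is totally bounded, (2) extends by approximation to measures that are not finitely supported.

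Let $R^*(n,N,S)$ be the supremum of $R(f;n,S)$ over all functionals $f(P)=\mathbb E_{NP}T$ with $|T|\le1$. This is the risk of predicting the mean outcome of an arbitrary bounded procedure run on samples of size $N$.

**Theorem 2.** For every model of dimension at most $D$, all $\eta\in(0,1)$ and all $0<n\le N$,
$$R^*(n,N,S)\lesssim S^{-(1-\eta)n/N}.\tag{3}$$
If the model has a regular point, then for every $L>1$ and all sufficiently large $S$,
$$\liminf_{n\to\infty,\ n\in\mathbb N}R^*(n,Ln,S)\ge S^{-(1+\eta)/L}.\tag{4}$$

An average of $S'$ bounded statistics has variance of order $1/S'$. In this sense, $S$ samples of size $n$ are worth $S'$ samples of size $N$ when
$$N\ln S'\approx n\ln S .$$
The constant in this relation is one in every regular finite-dimensional model. In particular, the risk vanishes whenever $N=o(n\ln S)$.

Some restriction on the dimension is necessary. Let $P_0$ put mass $\Lambda$ on each of $k$ points, and let $P_j$ add mass $\mu\sqrt\Lambda$ at point $j$. As $\Lambda\to\infty$, testing $P_0$ against the uniform mixture of the $P_j$ becomes the detection of one shifted Gaussian coordinate among $k$. That problem has threshold $\sqrt{2\ln k}$ [21]. For any $N>n$, taking $\mu^2=4\ln k/(n+N)$ and $k\to\infty$ gives $\|\sigma\|_n\to0$ and $\|\sigma\|_N\to2$.

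Our construction also gives the enlargement in its familiar form. In the next two corollaries, $\mathcal P$ is any model of dimension at most $D$.

**Corollary 1.** If $|f(P)-f(Q)|\le\Omega(H(P,Q))$ with $\Omega$ concave and nondecreasing, then
$$R(f;n,S)\lesssim\Omega\big((n\ln S)^{-1/2}\big)^2 .$$
If $P_0$ is a regular point and $f=H(\cdot,P_0)$, then $\liminf_{n}nR(f;n,S)\gtrsim1/\ln S$ for large $S$, the limit being taken as in (4).

**Corollary 2.** Let $\mathsf W_1$ be the Wasserstein distance on $(\mathcal P,H)$. If $S\ge(2+n\,\mathrm{diam}(\mathcal P)^2)^C$, there is an estimator $\hat\mu$ such that, for all $P_1,\dots,P_S$,
$$\mathbb E\,\mathsf W_1\Big(\hat\mu,\frac1S\sum_i\delta_{P_i}\Big)\lesssim\frac1{\sqrt{n\ln S}} .$$

### B. Signed localization: the general recipe

The recipe of [1] first localizes the parameter with a confidence set. It then approximates the functional on that set by a polynomial of high degree. We instead shrink the confidence set itself, by allowing negative weights.

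**Definition 2.** A *signed rule* for samples of size $n$ is a finite family of real statistics $(W_k)$ such that $\sum_kW_k=1$ and
$$w_k(P)\triangleq\mathbb E_{nP}W_k\ge0\quad\text{for all }P\in\mathcal P .$$
Its *norm* is $\sup\sum_k|W_k|$. If each outcome $k$ is labeled by a point $Q_k\in\mathcal P$, we call it a *signed estimator*.

Rules of norm one are ordinary randomized rules. For any signed rule, $(w_k(P))_k$ is a probability distribution, and this distribution alone determines biases. The norm affects only variances, and averaging over $S$ samples absorbs a norm that is a small power of $S$.

**Theorem 3.** Let $\mathcal P$ have dimension at most $D$. Let $n,r>0$, $M\ge1$ and $\kappa=M^2/(nr^2)$. There is a signed estimator with norm at most $e^{C\kappa}$ and at most $(2+\mathrm{diam}(\mathcal P)/r)^C$ outcomes such that, for all $P\in\mathcal P$,
$$\sum_{k:\,H(P,Q_k)>r}w_k(P)\exp\Big(M\sqrt{H(P,Q_k)/r}\Big)\le1 .\tag{5}$$
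Moreover, for each $a\ge0$,
$$\mathbb E_{nP}\Big(\sum_k|W_k|\,\big(1+H(P,Q_k)/r\big)^a\Big)^2\lesssim e^{C\kappa}.\tag{6}$$

Taking $M=1$ and $\kappa=c\ln S$ gives accuracy $r\asymp(n\ln S)^{-1/2}$ before any functional has been chosen. This is the source of the enlargement. Quasi-probabilities with multiplicative norms are used in a similar way in quantum error mitigation [22]. Sample amplification [23], which requires a true Markov kernel, is a different problem.

Section II constructs signed tests, and Section III combines them to prove Theorem 3. Section IV proves (2) and (3), and Section V proves the lower bounds. Section VI gives the applications. Proofs of the lemmas are in the appendices.

## II. SIGNED TESTS

A Poisson sample can be split into independent samples whose sizes add up to the original size. Suppose we apply a signed rule $(W_k)$ to one part, and a rule $(W^{(k)}_l)_l$ depending on the outcome $k$ to another part. Then $(W_kW^{(k)}_l)$ is a signed rule with means $w_k(P)w^{(k)}_l(P)$. Its norm is at most the first norm times the largest of the second norms. Merging outcomes does not increase the norm. Signed rules can therefore be composed adaptively, like ordinary ones.

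Splitting also shows that if $\sum_k|U_k|\le B$ and $u_k(P)=\mathbb E_{sP}U_k$, then
$$\sum_k\|u_k\sigma\|_t\le B\,\|\sigma\|_{s+t}.\tag{7}$$
Indeed, for any $|T_k|\le1$, the statistic $\sum_kU_k(X')T_k(X'')$ is bounded by $B$.

For measurable $z:\mathcal X\to\mathbb C$ with $|z|\le1$, define the generating functional
$$e_{t,z}(P)\triangleq\exp\Big(t\int(z-1)\,dP\Big)=\mathbb E_{tP}\prod_{x\in X}z(x).$$
For these particular statistics, the inequality we seek needs no assumption on the model. The proof adapts the three-lines argument of [16].

**Lemma 1.** For $0<n\le t$, $|z|\le1$ and complex $\sigma$,
$$\Big|\int e_{t,z}\,d\sigma\Big|\le\|\sigma\|^{1-n/t}\,\|\sigma\|_n^{n/t}.$$

By duality, this yields a signed test between hypotheses that no ordinary test can separate.

**Lemma 2.** Let $Q,Q'\in\mathcal P$, $h=H(Q,Q')>0$ and $n>0$. There is a signed rule $(V,1-V)$ with norm at most $\exp(3/(nh^2))$ such that
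$$\mathbb E_{nP}V\le0.53\ \text{ on }B(Q,h/40),\qquad \mathbb E_{nP}V\ge0.58\ \text{ on }B(Q',h/40).$$
If $nh^2\ge1$, the norm is one.

## III. CONSTRUCTION OF THE SIGNED ESTIMATOR

### A. Estimator construction

We run tournaments of tests, as in [19], [20], from coarse to fine scales. Let $r_j=2^jr$, and let $J\ge0$ be minimal with $r_J\ge\mathrm{diam}(\mathcal P)$. For a large constant $C_1=C_1(D)$, set
$$k_j=\lceil C_1M2^{j/2}\rceil,\qquad K_j=2^{16D}k_j,\qquad n_j=\tfrac14n2^{-j/2}.$$
Since $\sum_jn_j<n$, we can reserve for each step $j$ its own $K_j$ independent samples of size $n_j/K_j$.

**Estimator Construction 1.** Start from any $Q^{(J)}\in\mathcal P$. For $j=J-1,\dots,0$:

1. Cover $B(Q^{(j+1)},r_{j+1})$ by at most $2^{8D}$ balls of radius $r_j/128$, each of which meets it.
2. Compare every pair of centers at distance at least $r_j/2$. To do so, apply Lemma 2 to $k_j$ fresh samples, and declare $Q'$ the winner if the outcome with weight $V$ has frequency above $0.555$. Otherwise $Q$ wins.
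3. Let $Q^{(j)}$ be a center that loses no comparison. If there is none, set $Q^{(j)}=Q^{(j+1)}$.

Output $Q^{(0)}$. The composition rule of Section II turns this procedure into a signed estimator.

### B. Estimator analysis

*1) Norm.* The logarithm of the norm is at most
$$\sum_jK_j\cdot\frac{3}{(n_j/K_j)(r_j/2)^2}=\sum_j\frac{12K_j^2}{n_jr_j^2}\lesssim\frac{M^2}{nr^2}\sum_j2^{-j/2}\lesssim\kappa .$$
There are at most $(2^{8D}+1)^J$ possible outputs, which gives the stated count.

*2) Accuracy.* The numbers $w_k(P)$ are the output probabilities of the same procedure run with independent ordinary coins of biases $\mathbb EV$. We analyze this run.

Suppose $H(P,Q^{(j+1)})\le r_{j+1}$. Some center $Q^*$ is within $r_j/128$ of $P$. By Lemma 2 and Hoeffding's inequality, for large $C_1$ it wins all its comparisons except with probability $\exp(-5M2^{j/2})$. When it does, every undefeated center is within $r_j/2$ of $Q^*$, so $H(P,Q^{(j)})\le r_j$.

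Step $j$ always moves the current point by at most $3r_j$. Hence, if the first failure occurs at step $j$, the final error is at most $r_{j+1}+3\sum_{i\le j}r_i\le8r_j$. If there is no failure, the error is at most $r$. The left side of (5) is therefore at most
$$\sum_{j\ge0}\exp\big(-(5-\sqrt8)M2^{j/2}\big)<1 .$$

*3) Second moment.* We have $(n_j/K_j)(r_j/2)^2\gtrsim2^j/\kappa$. So there is $j_0\le J$ with $2^{j_0}\lesssim1+\kappa$ such that all steps $j\ge j_0$ use rules of norm one. Thus $Q^{(j_0)}$ is an ordinary randomized estimator. By the preceding argument, every fixed moment of $H(P,Q^{(j_0)})/r_{j_0}$ is bounded.

The remaining steps have norm at most $e^{C\kappa}$ and move the point by at most $3r_{j_0}$. By Jensen's inequality, the left side of (6) is at most
$$e^{2C\kappa}\,\mathbb E\big(1+3\cdot2^{j_0}+H(P,Q^{(j_0)})/r\big)^{2a}\lesssim(1+\kappa)^{2a}e^{2C\kappa}.$$
This proves Theorem 3.

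## IV. THE REVERSE DATA PROCESSING INEQUALITY

### A. Extrapolation and local inversion

Polynomial extrapolation along the segment from the signed estimate to $P$ gives the right order of the exponent, with a constant that depends on $D$.

**Lemma 3.** Let $n,N>0$ and $M\ge1$. For every complex statistic $T$ with $|T|\le1$, there is a statistic $U$ such that
$$|U|\le e^{CMN/n},\qquad\sup_{P\in\mathcal P}|\mathbb E_{nP}U-\mathbb E_{NP}T|\le e^{-M}.$$

To reach the sharp exponent, we use Lemma 3 only for a small fraction of the large sample, and Lemma 1 for the rest. The next lemma shows that on a small ball these two pieces together control the whole sample.

**Lemma 4.** Fix $A\ge1$, $b\in(0,1]$ and $\eta\in(0,1/20]$. For $N>0$, put $t=(1+4\eta)N$ and
$$\Gamma(\sigma)\triangleq\sup_{|z|\le1,\ |T|\le1}\Big|\int e_{t,z}(P)\,\mathbb E_{bNP}T\;\sigma(dP)\Big|,$$
where $z$ and $T$ are complex. There is $M_0=M_0(D,A,b,\eta)$ such that, for $M\ge M_0$ and every $\sigma$ supported in a ball of radius $A\sqrt{M/N}$,
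$$\|\sigma\|_N\le e^{3\eta M}\Gamma(\sigma)+e^{-M}\|\sigma\| .$$

### B. Proof of the upper bound in Theorem 1

Let $\eta\le1/20$, $\|\sigma\|=1$ and $L=N/n$. We show that, for all $M$ above a constant depending on $(D,\eta)$,
$$\|\sigma\|_n\le e^{-ML}\quad\Longrightarrow\quad\|\sigma\|_N\le6e^{-(1-11\eta)M}.\tag{8}$$
Bounded values of $M$ are covered by $\|\sigma\|_N\le1$. Thus (2) follows from (8) after renaming $\eta$.

Apply Theorem 3 with sample size $\eta n$ and $r=A\sqrt{M/N}$. Then $\kappa=ML/(\eta A^2)$, so the norm is at most $e^{\eta ML}$ for a suitable $A=A(D,\eta)$. Let $\sigma_k=w_k\sigma$, and let $\sigma_k'$ be its restriction to $B(Q_k,r)$. By (5) and (7),
$$\sum_k\|\sigma_k\|=1,\qquad\sum_k\|\sigma_k-\sigma'_k\|\le e^{-M},\qquad\sum_k\|\sigma_k\|_{(1-\eta)n}\le e^{-(1-\eta)ML}.\tag{9}$$

Choose $b=b(D,\eta)$ so small that Lemma 3, with sample sizes $\eta n$ and $bN$, gives $|U|\le e^{\eta ML}$. For each $k$, take any $z_k,T_k$ as in the definition of $\Gamma$. Let $u_k(P)=\mathbb E_{\eta nP}U_k$ be the resulting approximation of $\mathbb E_{bNP}T_k$, so that $|u_k|\le2$. Put $\theta'=(1-2\eta)n/t$. Lemma 1 and (7) give
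$$\Big|\int e_{t,z_k}u_k\,d\sigma_k\Big|\le(2\|\sigma_k\|)^{1-\theta'}\big(e^{\eta ML}\|\sigma_k\|_{(1-\eta)n}\big)^{\theta'} .$$
By Hölder's inequality and (9), the sum over $k$ is at most
$$2e^{-(1-2\eta)ML\theta'}=2\exp\Big(-\frac{(1-2\eta)^2}{1+4\eta}M\Big)\le2e^{-(1-8\eta)M}.$$

Replacing $u_k$ by $\mathbb E_{bNP}T_k$ changes the sum by at most $e^{-M}$. So does the subsequent replacement of $\sigma_k$ by $\sigma_k'$. Hence $\sum_k\Gamma(\sigma'_k)\le4e^{-(1-8\eta)M}$. Lemma 4 now gives
$$\|\sigma\|_N\le e^{-M}+\sum_k\|\sigma_k'\|_N\le4e^{-(1-11\eta)M}+2e^{-M},$$
which proves (8).

### C. Proof of the upper bound in Theorem 2

Let $f(P)=\mathbb E_{NP}T$ with $|T|\le1$. By (2),
$$\Big|\int f\,d\sigma\Big|\le\|\sigma\|_N\le CS^{-\theta/2}\big(\|\sigma\|+\sqrt S\,\|\sigma\|_n\big).$$
Lemma 5 in Appendix A gives a statistic $U$ with bias at most $CS^{-\theta/2}$ and $|U|\le CS^{(1-\theta)/2}$. The estimator $S^{-1}\sum_iU(X_i)$ has mean squared error at most $2C^2S^{-\theta}$.

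## V. MINIMAX LOWER BOUND

Rescale the curve at the regular point so that the derivative of $\sqrt{p_u}$ has norm $1/2$. The Hellinger affinity of $\mathsf{Poi}(tP)$ and $\mathsf{Poi}(tQ)$ is $\exp(-t\|\sqrt p-\sqrt q\|_2^2/2)$. The feature map of this Gaussian kernel is differentiable, and its derivative is $\sqrt t$ times an isometry. So $u\mapsto\mathsf{Poi}(tP_u)$ is differentiable in quadratic mean at $0$, with Fisher information $t$.

By local asymptotic normality [24, Thms. 7.2 and 9.4], the experiments $(\mathsf{Poi}(tnP_{h/\sqrt n}))_h$ converge weakly to $(\mathcal N(h,1/t))_{h\in\mathbb R}$. In particular, total variation and Hellinger distances between fixed finite mixtures converge [25].

Let $g_\tau$ be the $\mathcal N(0,\tau)$ density. For $\tau,\omega\ge1$, consider the priors
$$\pi_\pm(h)=(1\pm\sin\omega h)\,g_\tau(h).$$
Write $v_t=(t+1/\tau)^{-1}$. The marginal densities of $Y\sim\mathcal N(h,1/t)$ are
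$$g_{\tau+1/t}(y)\big(1\pm e^{-\omega^2v_t/2}\sin(\omega tv_ty)\big).$$
For $t\ge1$, their $L^1$ distance lies between $0.6\,e^{-\omega^2v_t/2}$ and $2e^{-\omega^2v_t/2}$, where the lower bound uses $|\sin|\ge\sin^2$. Their squared Hellinger distance is at most $2e^{-\omega^2v_t}$. Discretize the priors finely and transport them by $h\mapsto P_{h/\sqrt n}$. For large $n$, these distances at $t=1$ and $t=L$ are then reproduced in $\mathcal P$ to any prescribed accuracy.

If (2) holds with exponent $\theta$ for $N=Ln$ and all $n$, then letting $\omega\to\infty$ gives $\theta\le v_L/v_1$. This ratio tends to $1/L$ as $\tau\to\infty$, which completes the proof of Theorem 1.

For (4), fix $\tau$ with $v_L/v_1<(1+\eta)/L$, and choose $\omega$ by $e^{-\omega^2v_1}=1/(100S)$. Draw $P_1,\dots,P_S$ independently from either transported prior. For large $n$, the two laws of the data have squared Hellinger distance at most $0.03$. At sample size $Ln$, some $|T|\le1$ separates the two prior means of $f(P)=\mathbb E_{LnP}T$ by
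$$\Delta\ge\tfrac12(100S)^{-v_L/(2v_1)} .$$
Under each prior, $F$ has variance at most $1/S$, which is $o(\Delta^2)$ because $v_L<v_1$. The method of two fuzzy hypotheses [26, Thm. 2.15] gives $R(f;n,S)\ge\Delta^2/48$ for large $S$. This proves (4).

Finally, $2\sqrt n\,H(P_{h/\sqrt n},P_0)\to|h|$. Cai and Low [7] showed that the minimax risk for $S^{-1}\sum_i|h_i|$ from $\mathcal N(h,I_S)$ is of order $1/\ln S$. The minimax risk is lower semicontinuous under weak convergence of experiments [25], so the lower bound in Corollary 1 follows.

## VI. ESTIMATORS FOR FUNCTIONALS AND POPULATIONS

### A. General functionals

The bias correction of [1] expands $f$ around a pilot estimate and evaluates the expansion on an independent sample. With a signed pilot, the expansion only needs to be accurate at distance $(n\ln S)^{-1/2}$.

**Theorem 4.** Let $\mathcal P$ have dimension at most $D$, let $a\ge0$, and let $r=C_0/\sqrt{n\ln S}$ with $C_0=C_0(D,a)$ large. Let $(T_Q)_{Q\in\mathcal P}$ be statistics of a sample of size $n/2$. Suppose that for each $P\in\{P_1,\dots,P_S\}$ and all $Q\in\mathcal P$, with $s=1+H(P,Q)/r$ and moments taken under $\mathsf{Poi}(nP/2)$,
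$$|\mathbb ET_Q-f(P)|\le\beta s^a,\qquad\mathrm{Var}(T_Q-T_P)\le\sqrt S\,\beta^2s^{2a}.$$
Split $X_i$ into halves $X_i',X_i''$. Take the signed estimator of Theorem 3 for size $n/2$ and $M=1$, and set
$$\hat F=\frac1S\sum_i\sum_kW_k(X_i')\,T_{Q_k}(X_i'').$$
Then
$$\mathbb E(\hat F-F)^2\lesssim\beta^2+\frac1{S^2}\sum_i\mathrm{Var}\,T_{P_i}(X_i'').$$

*Proof.* Fix one summand $U=\sum_kW_kT_{Q_k}$, with true measure $P$, and let $s_k=1+H(P,Q_k)/r$. By (5), its bias is at most $\beta\sum_kw_k(P)s_k^a\lesssim\beta$.

Next, $U-T_P=\sum_kW_k(T_{Q_k}-T_P)$ and $\|T_{Q_k}-T_P\|_{L^2}\le3S^{1/4}\beta s_k^a$. Apply Minkowski's inequality given $X'$, and then (6). This gives $\mathbb E(U-T_P)^2\lesssim\sqrt S\beta^2e^{C\kappa}$. Since $\kappa=2\ln S/C_0^2$, we can ensure $e^{C\kappa}\le\sqrt S$. Hence $\mathrm{Var}\,U\lesssim S\beta^2+\mathrm{Var}\,T_P$, and the result follows by independence. ∎

The upper bound in Corollary 1 is the case $T_Q=f(Q)$, $a=1$ and $\beta=\Omega(r)$.

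For Corollary 2, take $M=1$ and $r\asymp(n\ln S)^{-1/2}$ so that the norm is at most $S^{1/4}$. Put
$$\tilde\mu=\frac1S\sum_{i,k}W_k(X_i)\,\delta_{Q_k}.$$
By (5), $\mathbb E\tilde\mu$ is a probability measure within $O(r)$ of $S^{-1}\sum_i\delta_{P_i}$. Each weight of $\tilde\mu$ has standard deviation at most $S^{-1/4}$. So the expected Kantorovich–Rubinstein norm of $\tilde\mu-\mathbb E\tilde\mu$ is at most
$$\mathrm{diam}(\mathcal P)\,\big(2+\mathrm{diam}(\mathcal P)/r\big)^C\,S^{-1/4}\lesssim r,$$
by the assumption on $S$. Let $\hat\mu$ be a probability measure on $\{Q_k\}$ nearest to $\tilde\mu$ in that norm. The triangle inequality finishes the proof.

### B. The KL divergence

As an illustration, we recover the upper bound of [1], [5] without polynomial approximation or a classification of regimes. Let $(p_i)$ and $(q_i)$ be distributions on $S$ symbols with $p_i\le uq_i$, sampled with Poisson sizes $m$ and $n$. Regard symbol $i$ as a sample of size one from the two-point measure $(mp_i,nq_i)$. The model $[0,m]\times[0,n]$ is isometric to a Euclidean rectangle, so its dimension is bounded. Here $r=C_0/\sqrt{\ln S}$.

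For $Q=(mp_0,nq_0)$, put $p'=p_0+r^2/m$ and $q'=q_0+r^2/n$. With $\hat p,\hat q$ the empirical frequencies in the second half of the sample, let
$$T_Q=\hat p\Big(\ln\frac{p'}{q'}+2-\frac{\hat q}{q'}\Big)-p' .$$
Let $P=(mp,nq)$ with $p\le uq$, and write $\Lambda=1/m+u/n$.

*1) Bias.* Use $0\le x\ln x-x+1\le(x-1)^2$ and $0\le x-1-\ln x\le(x-1)^2/x$. Since $\sqrt m|\sqrt p-\sqrt{p'}|\le sr$ and $mp'\ge r^2$, and likewise for $q$,
$$\Big|\mathbb ET_Q-p\ln\frac pq\Big|\le\frac{(p-p')^2}{p'}+u\,\frac{(q-q')^2}{q'}\le9s^4r^2\Lambda .$$

*2) Variance of differences.* Put $p''=p+r^2/m$ and $q''=q+r^2/n$. Both $|\ln(p'/p'')|$ and $|p''/p'-1|$ are at most $2s^4r/\sqrt{mp''}$, and similarly for $q$. So $T_Q-T_P=\hat pZ+\text{const}$, where $Z$ is independent of $\hat p$ and
$$\mathbb EZ^2\lesssim s^8\Big(\frac1{mp''}+\frac1{nq''}\Big),\qquad\mathrm{Var}\,Z\lesssim\frac{s^8}{(nq'')^2}.$$
The identity $\mathrm{Var}(\hat pZ)=(2p/m)\mathbb EZ^2+p^2\,\mathrm{Var}\,Z$ gives $\mathrm{Var}(T_Q-T_P)\lesssim s^8\Lambda^2$.

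*3) Variance of $T_P$.* Since $\ln^2(1+x)\le x$, we have $p\ln^2(p''/q'')\lesssim p\ln^2u+q+\Lambda$. The same identity then gives
$$\mathrm{Var}\,T_P\lesssim\frac{p(1+\ln^2u)+q}m+\frac{up}n+\Lambda^2 .$$

Theorem 4 applies with $a=4$ and $\beta\asymp\Lambda/\ln S$. Thus $S\hat F$, which does not use $u$, estimates the KL divergence with mean squared error
$$\lesssim\Big(\frac S{m\ln S}+\frac{Su}{n\ln S}\Big)^2+\frac{1+\ln^2u}m+\frac un .$$

### C. Fixed sample sizes

Suppose that $\mathcal P$ consists of probability measures, and put $d_k=\|\int P^{\otimes k}d\sigma\|$ for $\|\sigma\|=1$. This sequence is nondecreasing, and $\|\sigma\|_t=\mathbb Ed_K$ for $K$ Poisson with mean $t$. Hence $d_N\le2\|\sigma\|_N$ and $\|\sigma\|_{(1-\eta)n}\le d_n+e^{-\eta^2n/2}$. After renaming $\eta$, Theorem 1 gives
$$d_N\le C\,(d_n+e^{-cn})^{(1-\eta)n/N},\tag{10}$$
where we may assume $c\le1/32$. An additive term is unavoidable, since $n$ Bernoulli trials reveal only $n$ moments of $\sigma$.

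With exactly $n$ observations per sample, the upper bounds of Theorem 2 and Corollary 1 hold with $S$ replaced by $S_*=\min\{S,2e^{cn}\}$. For Theorem 2, repeat Section IV-C using (10).

For Corollary 1, tune the estimator to $S_*$ and run it on subsamples of Poisson size with mean $n/2$. If this size exceeds $n$, which has probability at most $e^{-n/8}$, use the empty sample. Each summand is always within $\sqrt{S_*}\,\Omega(\sqrt2)$ of $f(P_i)$. The modification therefore changes it in $L^2$ by at most $2\sqrt{S_*}\,\Omega(\sqrt2)e^{-n/16}\lesssim\Omega(r)$.

## VII. CONCLUSIONS AND FUTURE WORK

Effective sample size enlargement follows from finite metric dimension alone. A signed estimator of norm $B$ has the accuracy of a sample of size of order $n\ln B$, and averaging over $S$ samples permits $\ln B\asymp\ln S$. In regular models, $n\ln S$ describes the trade-off between the size and the number of samples with a sharp constant.

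Several questions remain. Our constants grow rapidly with $D$ and $1/\eta$, and their true dependence on $D$ would determine what survives in nonparametric models. Our lower bounds let $n\to\infty$ first and require a regular point, so a particular model may allow a larger gain outside that regime. Finally, the signed tests are obtained by duality, and we have not addressed their computation.

## APPENDIX A: AUXILIARY LEMMAS

The first lemma is a form of the duality used in [15]–[17].

**Lemma 5.** Let $\mathcal P$ have finite dimension, let $f:\mathcal P\to\mathbb R$, and let $\varepsilon,B>0$. Suppose $|\int f\,d\sigma|\le\varepsilon\|\sigma\|+B\|\sigma\|_n$ for all signed $\sigma$. Then some statistic $U$ satisfies $|U|\le B$ and $\sup_P|\mathbb E_{nP}U-f(P)|\le\varepsilon$. The same holds for fixed sample sizes.

For a complex measure $\mu$ and $|T|\le1$, define
$$\mathbb E_\mu T=e^{-\mu(\mathcal X)}\sum_{k\ge0}\frac1{k!}\int T\,d\mu^{\otimes k}.$$
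This extends the Poisson expectation, and it is entire along affine families of measures.

**Lemma 6.** Let $|T|\le1$.

(i) The function $G(\zeta)=\mathbb E_{(1-\zeta)Q+\zeta P}T$ satisfies, with $a=6H^2(P,Q)$,
$$|G(x+y)|\le e^{a(|y|+|y|^2)},\qquad x\in[0,1],\ y\in\mathbb C.\tag{11}$$

(ii) Let $\phi=(\phi_1,\dots,\phi_l)$ be real, bounded and orthonormal in $L^2(Q)$. If $\lambda\in\mathbb C^l$ and $|\mathrm{Re}\,\lambda\cdot\phi|\le\eta/2$ everywhere, then $|\mathbb E_{(1+\lambda\cdot\phi)Q}T|\le\exp(|\mathrm{Im}\,\lambda|^2/(2-\eta))$.

**Lemma 7.** Let $G$ be entire and satisfy (11). Let $I\subset[0,1]$ be an interval of length $\ell$, and let $\zeta\in[0,1]$. For $j\ge1$, let $G_j(\zeta)=\sum_{i=0}^jc_iG(\zeta_i)$ be the Lagrange interpolant at $j+1$ equally spaced nodes spanning $I$. Then, for every $\rho>0$,
$$\sum_i|c_i|\le\Big(\frac{2e}\ell\Big)^j,\qquad|G(\zeta)-G_j(\zeta)|\le\frac{e^{a(\rho+\rho^2)}}{\rho^{j+1}},\qquad|G_j(\zeta)|\le e^{3j}\Big(1+\frac aj\Big)^j.\tag{12}$$
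Moreover, there is $a_0=a_0(\ell,\eta)\in(0,1]$ such that, for $M\ge M_0(\ell,\eta)$ and $a\le a_0M$,
$$|G(\zeta)|\le e^{\eta M}\sup_I|G|+e^{-5M}.\tag{13}$$

The last lemma approximates a ball by an affine family with boundedly many coordinates. Some coordinates are nearly Gaussian, and the others are Poisson counts.

**Lemma 8.** For $\varepsilon,\gamma\in(0,1/2]$ there is $K=K(D,\varepsilon,\gamma)$ with the following property. For every ball $B(Q,R)$ there exist:

- a measurable partition $E_0,\dots,E_J$ of $\mathcal X$ with $J\le K$, and probability measures $\nu_c$ on $E_c$ for $c\ge1$;
- functions $\phi=(\phi_1,\dots,\phi_l)$ with $l\le K$, vanishing off $E_0$ and orthonormal in $L^2(Q)$, with $|\phi|\le\gamma/(3R)$ everywhere.

For $P\in B(Q,R)$, put
$$\lambda(P)=\int\phi\,d(P-Q),\qquad\bar P=(1+\lambda(P)\cdot\phi)\mathbb 1_{E_0}Q+\sum_{c\ge1}P(E_c)\nu_c .$$
Then $H(P,\bar P)\le7\varepsilon R$, $P(\mathcal X\setminus E_0)\le KR^2$, and
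$$\int|\omega\cdot\phi|\,|p-q|\le3R|\omega|\quad\text{for all }\omega\in\mathbb R^l.\tag{14}$$
In particular, $|\lambda(P)|\le3R$ and $\bar P\ge0$.

## APPENDIX B: PROOF OF MAIN LEMMAS

### A. Proof of Lemma 1

Put $w=t(1-z)$. Where $w\ne0$, the condition $|z|\le1$ is equivalent to $\mathrm{Re}(1/w)\ge1/(2t)$. For $\mathrm{Re}\,\zeta>0$, define $w_\zeta$ by
$$\frac1{w_\zeta}=\frac1w-\frac1{2t}+\zeta,$$
with $w_\zeta=0$ where $w=0$. Then $\mathrm{Re}\,w_\zeta\ge0$ and $|w_\zeta|\le1/\mathrm{Re}\,\zeta$. So
$$G(\zeta)=\int\exp\Big(-\int w_\zeta\,dP\Big)\sigma(dP)$$
is holomorphic and bounded by $\|\sigma\|$ in the right half-plane.

On the line $\mathrm{Re}\,\zeta=1/(2n)$, the function $z'=1-w_\zeta/n$ satisfies $|z'|\le1$, and the integrand is $e_{n,z'}(P)$. Hence $|G|\le\|\sigma\|_n$ on that line. Apply the three-lines theorem on $x_0\le\mathrm{Re}\,\zeta\le1/(2n)$ at the point $\zeta=1/(2t)$, and let $x_0\downarrow0$. ∎

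### B. Proof of Lemma 2

Let $\psi=(q'-q)/(q'+q)\in[-1,1]$, and define $t$ by $1/t=\int\psi^2d(Q+Q')$. Then $t\le1/h^2$. Take $z=e^{i\psi}$.

Since $1-\cos\psi\le\psi^2/2$, both $e_{t,z}(Q)$ and $e_{t,z}(Q')$ have modulus at least $e^{-1/2}$. Their arguments differ by
$$t\int\sin\psi\,d(Q'-Q)=t\int\psi\sin\psi\,d(Q+Q')\in[\sin1,1].$$
Let $g(P)$ be the imaginary part of $e_{t,z}(P)$ after the rotation that makes $e_{t,z}(Q)$ positive. Then $|g|\le1$, $g(Q)=0$ and $g(Q')\ge e^{-1/2}\sin(\sin1)>0.45$. Also,
$$|g(P)-g(P')|\le\|\mathsf{Poi}(tP)-\mathsf{Poi}(tP')\|\le2\sqrt t\,H(P,P').$$
Thus $g\le0.05$ on $B(Q,h/40)$ and $g\ge0.4$ on $B(Q',h/40)$.

If $n\ge t$, and in particular if $nh^2\ge1$, thinning gives an unbiased estimator $U$ of $g$ with $|U|\le1$. If $n<t$, Lemma 1 gives
$$\Big|\int g\,d\sigma\Big|\le\|\sigma\|^{1-n/t}\|\sigma\|_n^{n/t}\le\frac{\|\sigma\|}{20}+20^{t/n}\|\sigma\|_n .$$
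Lemma 5 then supplies $U$ with bias at most $0.05$ and $|U|\le20^{t/n}\le e^{3/(nh^2)}$.

In either case, set $V=1/2+U/4$. Its mean lies in $[0,1]$ and satisfies the two required bounds. Finally, $|V|+|1-V|=\max\{1,|U|/2\}$. ∎

### C. Proof of Lemma 3

If $N\le n$, use thinning. Otherwise let $j=\lceil11M\rceil$ and $r^2=M/(6N)$. Apply Theorem 3 to half of the sample, with $5j$ in place of $M$. The norm is at most $e^{CMN/n}$.

For each outcome $k$, let $G^k(\zeta)=\mathbb E_{N((1-\zeta)Q_k+\zeta P)}T$. For $\zeta\in I=[0,n/(2N)]$, this is the mean of a statistic of the other half that is bounded by one: thin the sample to size $N\zeta$, add an independent sample from the known measure $Q_k$, and apply $T$. By (12), the interpolant $G^k_j(1)$ is the mean of a statistic $U_k$ with $|U_k|\le(4eN/n)^j$. Put $U=\sum_kW_kU_k$. Then $|U|\le e^{CMN/n}$, after enlarging $C$.

Let $d=H(P,Q_k)/r$. By Lemma 6, $G^k$ satisfies (11) with $a=Md^2$. If $d\le1$, then (12) with $\rho=2$ gives
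$$|G^k(1)-G^k_j(1)|\le2^{-j-1}e^{6M}\le e^{-M}/2 .$$
If $d>1$, the last bound in (12) gives
$$|G^k(1)-G^k_j(1)|\le1+(2e^3d^2)^j\le2e^{4j\sqrt d}.$$
By (5), the outcomes with $d>1$ contribute at most $2e^{-j}\le e^{-M}/2$ to the bias. Since $G^k(1)=\mathbb E_{NP}T$ for every $k$, the total bias is at most $e^{-M}$. ∎

### D. Proof of Lemma 4

By scaling, assume $N=1$ and $\|\sigma\|=1$. Write the ball as $B(Q,R)$ with $R=A\sqrt M$, and write $\Gamma=\Gamma(\sigma)$. Apply Lemma 8 with small $\varepsilon$ and $\gamma$, to be chosen below in terms of $(A,b,\eta)$ only. In this proof, $C$ may depend on $(D,A,b,\eta)$, and $M$ is large.

*1) Passing to the affine family.* Define
$$\Gamma_1=\Big\|\int\mathsf{Poi}(\bar P)\otimes\mathsf{Poi}(bP)\,\sigma(dP)\Big\| .$$
For $|T|\le1$, let $G(\zeta)=\int\mathbb E_{(1-\zeta)\bar P+\zeta P}T\,\sigma(dP)$. Thinning and superposition show that $|G|\le\Gamma_1$ on $[0,b]$. By Lemma 6, $G$ satisfies (11) with $a=6(7\varepsilon A)^2M$. Choose $\varepsilon$ so that $a\le a_0(b,\eta)M$. Then (13) at $\zeta=1$ gives
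$$\|\sigma\|_1\le e^{\eta M}\Gamma_1+e^{-5M}.\tag{15}$$

*2) Replacing the sample on $E_0$ by a Gaussian vector.* Let $v=1-\eta$. Consider the experiment that observes, independently:

- Poisson counts with means $P(E_1),\dots,P(E_J)$;
- a vector $Y\sim\mathcal N(\lambda(P),vI_l)$;
- a sample from $\mathsf{Poi}(bP)$.

Let $\Gamma_2$ be the norm of the $\sigma$-mixture of its laws. We claim that
$$\Gamma_1\le C\Gamma_2+Ce^{-4M}.\tag{16}$$

Under $\mathsf{Poi}(\bar P)$, the positions of the points outside $E_0$, given their counts, have a law that does not depend on $P$. So it suffices to consider statistics $T(x_0,x')$ with $|T|\le1$, where $x_0$ is the sample on $E_0$ and $x'$ consists of the counts and the sample of size $b$. For $\lambda\in\mathbb C^l$, put
$$h(\lambda,x')=\mathbb E_{(1+\lambda\cdot\phi)\mathbb 1_{E_0}Q}\,T(\cdot,x').$$

Let $\varrho=\sqrt{32M/\eta}$ and $R'=3R+\varrho$. Choose $\gamma$ so that $R'\gamma/(3R)\le\eta/2$. We undo the Gaussian noise by adding imaginary noise, a device from [27]. With $Z\sim\mathcal N(0,I_l)$, set
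$$T'(y,x')=\mathbb 1(|y|\le R')\,\mathbb E\,h(y+i\sqrt v\,Z,x').$$
By Lemma 6(ii), $|T'|\le\mathbb Ee^{v|Z|^2/(2-\eta)}\le(2/\eta)^{l/2}$.

Write $Y=\lambda+\sqrt vZ'$ with $\lambda=\lambda(P)$, and let $\Xi=Z'+iZ$. On the event $|\Xi|\le\varrho$, the indicator in $T'$ equals one. The law of $\Xi$ is invariant under multiplication by unit complex numbers, so the mean value property gives
$$\mathbb E\big[h(\lambda+\sqrt v\,\Xi,x');\,|\Xi|\le\varrho\big]=h(\lambda,x')\,\mathbb P(|\Xi|\le\varrho).$$
Since $1/2-v/(2-\eta)\ge\eta/4$, it follows that
$$|\mathbb ET'(Y,x')-h(\lambda,x')|\le2\,\mathbb E\big[e^{v|Z|^2/(2-\eta)};\,|\Xi|>\varrho\big]\le Ce^{-\eta\varrho^2/8}=Ce^{-4M}.$$
This proves (16).

*3) Fourier inversion.* For every $P$ in the ball, the counts are at most $CM$ and $|Y|\le C\sqrt M$, except with probability $e^{-4M}$. This region has measure at most $M^C$ for the product of counting and Lebesgue measure. Fourier inversion of the density of the counts and $Y$ therefore gives
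$$\Gamma_2\le e^{-4M}+M^C\sup_{|T|\le1}\ \sup_{\alpha\in\mathbb R^J}\int_{\mathbb R^l}|\Phi(\omega)|\,e^{-v|\omega|^2/2}\,d\omega,\tag{17}$$
where
$$\Phi(\omega)=\int e^{i\omega\cdot\lambda(P)}\chi(P)\,\sigma(dP),\qquad\chi(P)=\exp\Big(\sum_{c\ge1}(e^{i\alpha_c}-1)P(E_c)\Big)\,\mathbb E_{bP}T .$$
Since $|\chi|\le1$, the region $|\omega|^2>10M$ contributes at most $Ce^{-4M}$ to the integral.

Fix $|\omega|^2\le10M$ and put $\psi=\omega\cdot\phi$, so that $|\psi|\le2\gamma$ and $\int\psi^2dQ=|\omega|^2$. Define
$$G(\zeta)=\int\exp\Big(i\omega\cdot\lambda(P)-\zeta\int\psi^2d(P-Q)\Big)\chi(P)\,\sigma(dP),$$
so that $G(0)=\Phi(\omega)$. For $\zeta\in I=[(1-2\eta)/2,\,v/2]$, let
$$z=1+\frac{i\psi-\zeta\psi^2}t\ \text{ on }E_0,\qquad z=1+\frac{e^{i\alpha_c}-1}t\ \text{ on }E_c .$$
On $E_c$ we have $|z|\le1$, because $t=1+4\eta\ge1$. On $E_0$,
$$|z|^2=1-\frac{\psi^2}{t^2}\big(2\zeta t-1-\zeta^2\psi^2\big).$$
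Here $2\zeta t-1\ge\eta$, so $|z|\le1$ provided that $4\gamma^2\le\eta$. The integrand of $G(\zeta)$ equals $e_{t,z}(P)\,\mathbb E_{bP}T$ times the constant $\exp(\zeta|\omega|^2-i\int\psi\,dQ)$. Hence
$$\sup_I|G|\le\Gamma e^{v|\omega|^2/2}.$$

By (14), $|\int\psi^2d(P-Q)|\le6\gamma R|\omega|\le a$, where $a=19\gamma AM$. So $e^{-a}G$ satisfies (11). Choose $\gamma$ so that also $a\le a_0(\eta/2,\eta)M$. Then (13) at $\zeta=0$ gives
$$|\Phi(\omega)|\le e^{\eta M}\Gamma e^{v|\omega|^2/2}+e^{-4M}.$$
Substitution in (17) yields $\Gamma_2\le M^C(e^{\eta M}\Gamma+e^{-4M})$. Together with (15) and (16),
$$\|\sigma\|_1\le M^C\big(e^{2\eta M}\Gamma+e^{-3M}\big),$$
which proves the lemma for large $M$. ∎

## APPENDIX C: PROOF OF AUXILIARY LEMMAS

### A. Proof of Lemma 5

The model is separable, so a single probability measure $\nu$ dominates all the sampling laws. Consider pairs $(\sigma,g)$ with $g\in L^1(\nu)$, normed by $\varepsilon\|\sigma\|+B\|g\|_{L^1}$. On the subspace where $g$ is the density of the $\sigma$-mixture, the functional $\int f\,d\sigma$ has norm at most one.

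By the Hahn–Banach theorem, it extends to a functional $\int\Delta\,d\sigma+\int Ug\,d\nu$ with $|\Delta|\le\varepsilon$ and $|U|\le B$. Taking $\sigma=\delta_P$ gives $f(P)=\Delta(P)+\mathbb E_{nP}U$. ∎

### B. Proof of Lemma 6

The series gives $|\mathbb E_\mu T|\le\exp(\|\mu\|-\mathrm{Re}\,\mu(\mathcal X))$. For $u\ge0$ and $w\in\mathbb C$,
$$|u+w|-\mathrm{Re}(u+w)\le\min\{2|w|,\ |w|^2/(2u)\}.$$

For (i), take $u=(1-x)q+xp\ge\min\{p,q\}$ and $w=y(p-q)$. Where $\max\{p,q\}\le4\min\{p,q\}$, the second bound is at most $\frac92|y|^2(\sqrt p-\sqrt q)^2$. Elsewhere, the first is at most $6|y|(\sqrt p-\sqrt q)^2$. Integration gives (11).

For (ii), take $u=1+\mathrm{Re}\,\lambda\cdot\phi$ and $w=i\,\mathrm{Im}\,\lambda\cdot\phi$, and integrate the second bound against $Q$. ∎

### C. Proof of Lemma 7

Lagrange's formula gives $|c_i|\le(j/\ell)^j/(i!(j-i)!)$. These bounds sum to $(2j/\ell)^j/j!\le(2e/\ell)^j$.

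By the Hermite–Genocchi formula and Cauchy's estimate, a divided difference of order $i$ at points of $[0,1]$ has modulus at most $\rho^{-i}e^{a(\rho+\rho^2)}$. The remainder in Newton's interpolation formula gives the second bound in (12). For the third, sum the $j+1\le e^j$ terms of Newton's formula with $\rho=j/(j+a)$.

For (13), put $\tau=\eta/\ln(2e/\ell)$, and take $j=\lfloor\tau M\rfloor$, $\rho=e^{6/\tau}$ and $a_0=1/(\rho+\rho^2)$. ∎

### D. Proof of Lemma 8

Cover $B(Q,R)$ by $m\le m(D,\varepsilon)$ balls of radius $\varepsilon R$, with centers $Q_a\in B(Q,2R)$. Take densities with respect to $\rho=Q+\sum_aQ_a$, in versions that are nonnegative and sum to one everywhere. Put $\xi=\gamma\varepsilon/(3\sqrt m)$ and
$$E_0=\{|q_a-q|\le\xi q\text{ for all }a\},\qquad s_a=(q_a/q-1)\mathbb 1_{E_0}.$$
Fix $P\in B(Q,R)$ and a center $Q_a$ within $\varepsilon R$ of it.

*1) The set $E_0$.* Let $v_i$ be orthonormal eigenvectors of $\int ss^{\mathsf T}dQ$, with eigenvalues $g_i$. For each $g_i>\varepsilon^2R^2$, let $\phi_i=v_i\cdot s/\sqrt{g_i}$. These functions are orthonormal, and $|\phi|\le\xi\sqrt m/(\varepsilon R)=\gamma/(3R)$. The projection of $s_a$ on their span is $\lambda(Q_a)\cdot\phi$. The residual has $L^2(Q)$ norm at most $\varepsilon R$, because the omitted eigenvalues are at most $\varepsilon^2R^2$.

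By Cauchy–Schwarz, for bounded $\psi$ and any finite measure $P'$,
$$\int|\psi||p-p'|\le H(P,P')\big(2\|\psi\|_{L^2(P')}+\|\psi\|_\infty H(P,P')\big).$$
Take $\psi=\omega\cdot\phi$. The choice $P'=Q$ gives (14). The choice $P'=Q_a$ gives $|\lambda(P)-\lambda(Q_a)|\le3\varepsilon R$. Hence $\|\lambda(P)\cdot\phi-s_a\|_{L^2(Q)}\le4\varepsilon R$. Both functions are at least $-1/2$, so the restrictions of $\bar P$ and $Q_a$ to $E_0$ are within Hellinger distance $4\varepsilon R$.

*2) The complement.* Off $E_0$, some index $a'$ satisfies $q\le9\xi^{-2}(\sqrt{q_{a'}}-\sqrt q)^2$. Also, $q_{a'}\le2q+2(\sqrt{q_{a'}}-\sqrt q)^2$ for every $a'$. Since the densities sum to one, integration gives $\rho(\mathcal X\setminus E_0)\le K'R^2$ with $K'=K'(m,\xi)$. In particular, $P(\mathcal X\setminus E_0)\le2(K'+1)R^2$.

Partition $\mathcal X\setminus E_0$ according to the values of $(\sqrt{q_1},\dots,\sqrt{q_m})\in[0,1]^m$, using a grid of mesh $\varepsilon/\sqrt{K'}$. On each nonempty cell, let $\nu_c$ be the normalized restriction of $\rho$, or a point mass if the cell is $\rho$-null. Put $\Pi P=\sum_{c\ge1}P(E_c)\nu_c$.

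By the choice of mesh, $\Pi Q_a$ is within Hellinger distance $\varepsilon R$ of the restriction of $Q_a$ to $\mathcal X\setminus E_0$. By data processing, $H(\Pi P,\Pi Q_a)\le\varepsilon R$. Combining the two regions gives $H(\bar P,Q_a)\le6\varepsilon R$, and therefore $H(\bar P,P)\le7\varepsilon R$. ∎
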